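# The Vanishing Cost of Being Online with Many Objectives: Tight Rates for Relevance and Diversity in Slate Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online matching markets often serve several objectives at once. We study markets with known i.i.d. arrivals in which each arriving agent may receive any slate of at most $\Delta$ of its neighbors. There are $m$ objectives. Each is the sum of a fractionally subadditive relevance term and a metric diversity term, with empty slots holding a default item. Even an offline algorithm cannot guarantee more than a $1/m$ fraction of every objective's clairvoyant optimum. We prove that, for large $m$ and long horizons, the best online guarantee is
$$\frac1m\left(1-\Theta\left(\sqrt{\frac{\min\{\Delta,\ln m\}}{m\ln m}}\right)\right).$$
Thus the cost of deciding online vanishes as objectives are added, uniformly in the slate size and the capacities. For $\Delta=o(\log m)$, the loss is of smaller order than any guarantee relative to the standard linear program (LP) allows. For two objectives and $\Delta=1$, we show that the optimal LP-relative sum of ratios tends to exactly $1-2/\mathrm e^2\approx0.729$ as the horizon grows. This exceeds the best possible single-objective competitive ratio.

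## 1 Introduction

In an online matching market, agents on one side arrive over time, and each must be served immediately from a limited supply on the other side. A recommendation platform, for example, shows each user a short slate of items with limited budgets. It is judged by the relevance of these slates, by their diversity, and by the value they deliver to each group of users or sellers.

Xu and Xu [17] formulated this problem for two objectives and assignments of size at most $\Delta$. They obtained competitive ratios $\frac{1-\mathrm e^{-\Delta}}{\Delta}(\alpha,\beta)$ whenever $\alpha+\beta\le1$, and asked whether the sum can beat one. Their guarantee is a product of two losses. The shares $\alpha,\beta$ pay for having several objectives, and the leading factor pays for being online. The same product results from picking one objective at random and optimizing it alone.

The first loss is unavoidable. If every arrival must choose between items that serve different objectives, then the ratios sum to at most one, even offline. We show that the second loss need not be paid in full. When the objectives recommend the same items, one assignment serves all of them. When they recommend different items, the algorithm has alternatives to use as supplies run out. For relevance and diversity objectives, we determine up to constant factors how fast this makes the online loss disappear.

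### 1.1 Main Model

Let $I$ be a finite set of offline agents with capacities $c_i\in\mathbb Z^+$, and let $J$ be a finite set of online types. Type $j$ has neighbors $N_j\subseteq I$ and a slate size $\Delta_j\in[\Delta]$. An arrival of type $j$ may receive any *slate* $S\subseteq N_j$ with $|S|\le\Delta_j$. This irrevocably uses one unit of capacity of each $i\in S$.

**Arrivals of Online Agents.** In each of $T$ rounds, independently, type $j$ arrives with known probability $r_j/T$, where $\sum_jr_j=T$.

**Relevance and Diversity.** For each objective $\ell\in[m]$, giving $S$ to type $j$ yields utility $\mathbf w_{\ell j}(S)+\mathbf d_{\ell j}(S)$. Either term may be zero.

- The *relevance* $\mathbf w_{\ell j}$ is fractionally subadditive (XOS), that is, a maximum of nonnegative additive functions. This includes additive scores, topic coverage, and all normalized monotone submodular functions.
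- The *diversity* $\mathbf d_{\ell j}$ comes from a pseudometric $\mathrm{dist}_{\ell j}$ on $N_j\cup\{\bot\}$, where $\bot$ is a default item in unlimited supply. Pad $S$ to $\Delta_j$ slots with copies of $\bot$. Then $\mathbf d_{\ell j}(S)$ is the sum of the distances over all unordered pairs of slots.

We call such an instance a *slate market*. On full slates, $\mathbf d$ is the pairwise-distance diversity used in [17]. For $\Delta=1$, the model is edge-weighted online stochastic matching with $m$ arbitrary nonnegative weight functions.

**Multi-Objective Maximization.** Let $\mathrm{ALG}_\ell$ be an algorithm's expected total utility under objective $\ell$. Let $\mathrm{OPT}_\ell$ be the expected utility of a clairvoyant who sees all arrivals and optimizes objective $\ell$ alone.

### 1.2 Main Contributions

Define
$$\varepsilon(\lambda,\Delta)=\sqrt{\frac{\min\{\Delta,\ln\lambda\}}{\lambda\ln\lambda}}.$$

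**Theorem 1.** [Section 3] *There is an absolute constant $C$ with the following property. Let $\lambda\ge2$, and let $\alpha_1,\dots,\alpha_m\in[0,1/\lambda]$ sum to one. In every slate market with $T\ge\lambda\ln\lambda$, some online algorithm satisfies*
$$\mathrm{ALG}_\ell\ge\alpha_\ell\big(1-C\varepsilon(\lambda,\Delta)\big)\mathrm{OPT}_\ell\qquad\text{for all }\ell\in[m].$$

**Theorem 2.** [Section 4] *There are absolute constants $c>0$ and $m_0$ with the following property. For all $m\ge m_0$, $\Delta\ge1$ and $T\ge m^2$, there is a slate market with unit capacities and additive utilities in which every online algorithm satisfies*
$$\sum_{\ell=1}^m\frac{\mathrm{ALG}_\ell}{\mathrm{OPT}_\ell}\le1-c\,\varepsilon(m,\Delta).$$

**Tightness.** With $\lambda=m$, the two theorems match in both $m$ and $\Delta$. Both compare with the clairvoyant itself. The optimal loss is $\Theta(1/\sqrt{m\log m})$ for ordinary matching. It grows as $\sqrt\Delta$ until $\Delta$ reaches $\ln m$, and it is $\Theta(1/\sqrt m)$ from then on. By comparison, optimizing one randomly chosen objective leaves a constant loss for every $m$.

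The gain already appears with two objectives. Let $\mathrm{LP}_\ell\ge\mathrm{OPT}_\ell$ be the benchmark of [17], recalled in Section 2.

**Theorem 3.** [Section 5] *For $m=2$ and $\Delta=1$, some online algorithm satisfies $\mathrm{ALG}_\ell\ge\frac12(1-2\mathrm e^{-2})(1-T^{-1/2})\,\mathrm{LP}_\ell$ for both objectives. There is an instance on which every algorithm has $\sum_\ell\mathrm{ALG}_\ell/\mathrm{LP}_\ell\le1-2\mathrm e^{-2}+o(1)$ as $T\to\infty$.*

In the normalization of [17], this gives $\alpha+\beta\approx1.154$ at $\Delta=1$, without assuming any relation between the objectives.

**Scope.** Theorem 1 does not extend to the arbitrary utilities allowed in [17] once $\Delta\ge2$. To see this, take a single-objective matching instance with weights $w_{ij}$ on which no online algorithm beats $0.703$ [11]. Add $m$ tag agents of capacity $T$, adjacent to every type. Let objective $\ell$ value the slate $\{i,\mathrm{tag}_\ell\}$ at $w_{ij}$ and every other slate at zero. Then the ratios sum to at most $0.703$ for every $m$.

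Theorem 1 is also information-theoretic. Its algorithm uses the distributions of the clairvoyants' slates, and we make no claim about computing them. The constant $C$ is not optimized, so the theorem is informative only for large $\lambda$.

### 1.3 Related Work

With one objective and $\Delta=1$, the optimal unweighted ratio is $1-\mathrm e^{1-\mathrm e}$ [7]. For long horizons, the optimal edge-weighted ratio lies between $0.700$ and $0.702$ [9]. For bundles, see [13, 15]. Bi-objective online matching with adversarial arrivals was studied in [1, 8].

The closest results concern regular graphs and fractional matchings with small entries. Bahmani and Kapralov [3] obtained $1-\mathrm e^{-d}d^d/d!=1-\Theta(1/\sqrt d)$ on unweighted $d$-regular type graphs. For adversarial arrivals, Cohen and Wajc [6] obtained a loss of $O(\sqrt{\log d/d})$ and proved that $\Omega(1/\sqrt d)$ is necessary. Fractional matchings with $o(1)$ entries can be rounded online with $o(1)$ loss; see [4].

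Combining $m$ solutions gives entries of size $1/m$, so these results explain why one should expect a vanishing loss for $\Delta=1$. Small entries alone cannot give the rate in Theorem 1, however, as Example 1 shows. We also need the constraints of Huang and Shu [10], which every clairvoyant satisfies.

Sampling from offline optima goes back to [14]. We take from Feldman and Molina [9] the device of setting free items aside so that all items disappear at a common rate. For single assignments, this makes availabilities independent. For slates it does not, and much of our analysis concerns the resulting dependence.

**Table 1. Glossary of Notation**

| Symbol | Meaning |
|---|---|
| $\alpha_\ell$, $1/\lambda$ | Share of objective $\ell$, and an upper bound on all shares |
| $\varepsilon$ | $\varepsilon(\lambda,\Delta)$ |
| $t$, $\tau=1-t$ | Elapsed and remaining time |
| $u,v$ | Units of offline capacity |
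| $a$, $r_a$ | A row (one slot of a request), and its arrival rate |
| $y_{au}$, $q_{au}$ | Target and state-dependent probabilities that row $a$ picks $u$ |
| $Z_u$, $z_u$ | $\mathbf 1[u\text{ is live}]/\tau$, and $Z_u-1$ |
| $C$, $c$ | Positive absolute constants that may change between uses |

## 2 Preliminaries and Main Techniques

**The LP Benchmark.** $\mathrm{LP}_\ell$ is the maximum of $\sum_{j,S}(\mathbf w_{\ell j}(S)+\mathbf d_{\ell j}(S))x_{jS}$ over $x\ge0$, subject to $\sum_Sx_{jS}\le r_j$ for all $j$ and $\sum_j\sum_{S\ni i}x_{jS}\le c_i$ for all $i$.

**Example 1** (The LP Benchmark Gives the Wrong Rate). Let $\Delta=1$. Take $m$ offline agents of capacity one and $m$ types of rate one. The remaining rate goes to a type with no neighbors. Edge $(i,j)$ has utility one under objective $\ell$ if $i\equiv j+\ell\pmod m$, and zero otherwise.

Then $\mathrm{LP}_\ell=m$, and every match serves exactly one objective. So, as $T\to\infty$, the sum of the LP-relative ratios is at most
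$$\frac{\mathbb E\min\{\mathrm{Pois}(m),m\}}m=1-\frac{\mathrm e^{-m}m^m}{m!}=1-\frac{1+o(1)}{\sqrt{2\pi m}}.\qquad\blacksquare$$

**Poisson Arrivals.** In the Poisson model, the types arrive as independent Poisson processes of rates $r_j$ on $[0,1]$. The next lemma adapts [9, Corollary 1.5] so that it treats all objectives at once.

**Lemma 1.** *There is $\theta\le1/(2\sqrt T)$ such that each Poisson clairvoyant optimum is at least $(1-\theta)\mathrm{OPT}_\ell$. Moreover, every Poisson algorithm yields a $T$-round algorithm that earns a $1/(1+\theta)$ fraction of its expected utility under every objective.*

*Proof.* Let $N\sim\mathrm{Pois}(T)$ and $\theta=\mathbb E|N-T|/(2T)$. Then $\mathbb E\min\{1,N/T\}=1-\theta$ and $\mathbb E\max\{1,N/T\}=1+\theta$. The optimum on $k$ arrivals is at least $\min\{1,k/T\}\mathrm{OPT}_\ell$: restrict a solution to a random subset of the arrivals, or ignore the extra ones. This proves the first claim.

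For the second, draw $k$ with probability $\Pr[N=k]\max\{1,k/T\}/(1+\theta)$, and draw $k$ uniform times. Use real arrivals at a uniformly random set of $\min\{k,T\}$ of these times, and simulate the rest. The Poisson algorithm sees its usual input conditioned on $N=k$, independently of this set. The real arrivals therefore collect a $\min\{1,T/k\}$ fraction of its conditional expected utility. Averaging over $k$ completes the proof. □

**Two-Sided Attenuation.** We keep each unit of capacity *live* with probability exactly $\tau$. A slot would like to pick a live unit $u$ with probability $y_{au}/\tau$, where $y_{au}\le1/\lambda$. The sum of these probabilities fluctuates by about $1/\sqrt{\lambda\tau}$. Cutting off the excess loses $O(1/\sqrt\lambda)$ in total.

For short slates, we instead move the fluctuation from slots to units and back, and cut off only what remains. A clairvoyant can use a unit with probability $1-\lambda^{-\Omega(1)}$ only by drawing on types of total rate $\Omega(\log\lambda)$. Across the objectives, every nearly saturated unit therefore has adjustable demand of rate $K=\Omega(\lambda\log\lambda)$. Routing the correction through this demand averages the fluctuation over $K$ units, which leaves about $\sqrt{\Delta/(K\tau)}$.

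## 3 Main Algorithm

By enlarging the constant in Theorem 1, we may assume $\ln\lambda\ge20$. Then $1/\lambda\le\varepsilon\le\lambda^{-1/2}$ and $T^{-1/2}\le\varepsilon$. By Lemma 1, it suffices to work in the Poisson model, and in this section $\mathrm{OPT}_\ell$ refers to that model. We say that slates are *short* if $\Delta\le\ln\lambda$, and *long* otherwise.

### 3.1 Target Probabilities

Split each offline agent $i$ into $c_i$ *units*. For each $\ell$, fix an optimal clairvoyant that assigns units. Let $\mathcal D_{\ell j}$ be the distribution of the set of units it gives to an arrival of type $j$. Thus $r_j\mathcal D_{\ell j}(S)$ is the expected number of such arrivals that receive $S$, where $S$ may be empty. We write $i\in S$ if $S$ contains a unit of $i$.

Each arrival generates a *request*, which specifies a type $j$ and the laws of $m$ slates $S_1,\dots,S_m$.

- For short slates, the request is just the type $j$, and $S_\ell\sim\mathcal D_{\ell j}$.
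- For long slates, we sample each $S_\ell$ from $\mathcal D_{\ell j}$ upon arrival. The request is $(j,S_1,\dots,S_m)$, and its slates are deterministic.

In both cases, requests form independent Poisson processes of known rates.

Fix a request. For each agent $i$, choose an objective $\ell(i)$ that maximizes $\alpha_\ell\Pr[i\in S_\ell]$. Give each unit $u$ of $i$ the weight
$$(1-1/\lambda)\,\alpha_{\ell(i)}\Pr[u\in S_{\ell(i)}].$$
Each agent has total weight at most $1/\lambda$, and all the weights sum to at most $(1-1/\lambda)\Delta_j$. Pack the agents greedily into $\Delta_j$ *rows* of capacity one, keeping all units of an agent together. This succeeds because a row is closed only when its load exceeds $1-1/\lambda$.

Let $y_{au}$ be the weight of unit $u$ in row $a$, and let $y_{a\bot}=1-\sum_uy_{au}$. Let $r_a$ be the rate of the request containing $a$. The *entries* of row $a$ are the pairs $(a,u)$ and $(a,\bot)$ of positive weight. Sums over $u$ or $v$ range over units only.

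**Lemma 2.** *Every unit $u$ satisfies $\sum_ar_ay_{au}\le1$. For short slates, every set $H$ of rows containing $u$ satisfies*
$$\sum_{a\in H}r_ay_{au}\le1-\mathrm e^{-r(H)/\lambda},\qquad\text{where } r(H)=\sum_{a\in H}r_a.$$

*Proof.* Each clairvoyant uses $u$ at most once, and $\sum_\ell\alpha_\ell=1$. This gives the first claim.

For short slates, the rows of $H$ belong to distinct types. Let $H_\ell\subseteq H$ consist of the rows in which the weight of $u$ came from objective $\ell$. Clairvoyant $\ell$ can give $u$ to one of these types only if one of them arrives. By Jensen's inequality,
$$\sum_{a\in H}r_ay_{au}\le\sum_\ell\alpha_\ell\big(1-\mathrm e^{-r(H_\ell)}\big)\le1-\mathrm e^{-\sum_\ell\alpha_\ell r(H_\ell)}\le1-\mathrm e^{-r(H)/\lambda}.\qquad□$$

For short slates, put
$$K=\frac{\lambda\ln\lambda}{20}\ge\lambda,\qquad\mu=\mathrm e^{-K/\lambda}=\lambda^{-1/20}.$$
For each unit $u$, add a fictitious row that has weight $\mu/K$ on $u$ and the rest on $\bot$. Choose its rate so that $\sum_ar_ay_{au}=1$. Fictitious rows appear in the formulas below, but never arrive.

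**Lemma 3.** *For short slates, there are numbers $g_{au}$ with $0\le g_{au}\le\min\{y_{au}/\mu,\,1/K\}$ and $\sum_ar_ag_{au}=1$ for every $u$.*

*Proof.* Let $G_u=\sum_ar_a\min\{y_{au},\mu/K\}$ and $g_{au}=\min\{y_{au},\mu/K\}/G_u$. It suffices to show that $G_u\ge\mu$. The set $H=\{a:y_{au}>\mu/K\}$ contains no fictitious row. If $r(H)\ge K$, then $H$ contributes at least $\mu$ to $G_u$. Otherwise, Lemma 2 shows that the rows outside $H$ contribute at least $\mathrm e^{-K/\lambda}=\mu$. □

### 3.2 An Algorithm with Two-Sided Attenuation

The state of the algorithm is a set $F$ of live units. Put $Z_u=\mathbf 1[u\in F]/\tau$, $z_u=Z_u-1$ and $Z_\bot=1$. For an entry $e$, let $Z_e$ denote the corresponding $Z_u$ or $Z_\bot$.

For short slates, let $\gamma_a=\sum_ug_{au}$ and define the following linear forms in $z$:
$$\xi_a=\sum_uy_{au}z_u,\qquad\eta_u=\sum_ar_ay_{au}\xi_a,\qquad\zeta_a=\frac{\sum_ug_{au}\eta_u}{\max\{1,\gamma_a\}},\qquad\beta_u=\sum_ar_ag_{au}\zeta_a.$$
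Their coefficients do not depend on time. The *corrections* are
$$X_{au}=-\xi_a+\frac{g_{au}}{y_{au}}(\eta_u-\zeta_a),\qquad X_{a\bot}=-\xi_a.$$
Let $Q_a=\sum_uy_{au}z_uX_{au}$. The *residuals* are
$$R_a=|\zeta_a|+|Q_a|+\frac1\tau\sum_{e\in a}y_eX_e^4,\qquad B_u=|\beta_u|+\sum_ar_ay_{au}X_{au}^4,\qquad B_\bot=0.$$

For long slates, define $\xi_a$ in the same way, and set $X_e=0$, $R_a=|\xi_a|$ and $B_u=B_\bot=0$.

In both cases, let $\bar X_e$ be $X_e$ clipped to $[-1,1]$. Let $W_{au}=R_a+B_u$ and $W_{a\bot}=R_a$, and set
$$q_e=y_eZ_e\,\frac{1+\bar X_e}{1+W_e}.\tag{1}$$

> **Algorithm 1: Two-Sided Attenuation**
>
> **Offline Phase:**
> 1. Construct the rows and their weights $y$. For short slates, also construct $g$.
> 2. Make every unit live.
>
> **Online Phase**, while $\tau\ge\varepsilon$:
>
> 3. When a request arrives, each of its rows independently picks unit $u$ with probability $q_{au}$, and picks $\bot$ otherwise. Assign the picked units and remove them from $F$.
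> 4. Remove each live unit $u$ from $F$, without assigning it, at rate $Z_u-\sum_{a\text{ not fictitious}}r_aq_{au}$.
>
> Once $\tau<\varepsilon$, give every arrival the empty slate.

Each agent lies in only one row of a request, so the picked units form a feasible slate. The next lemma justifies Steps 3 and 4. It also shows that row $a$ picks $\bot$ with probability at least $q_{a\bot}$.

**Lemma 4.** *In every state, $0\le q_e\le2y_e/\tau$, $\ \sum_{e\in a}q_e\le1$, and $\sum_ar_aq_{au}\le Z_u$.*

*Proof.* The first claim is immediate from (1). For long slates, the others follow from $\sum_{e\in a}y_eZ_e=1+\xi_a$ and Lemma 2.

For short slates, $\sum_{e\in a}y_eX_e=-\xi_a+(1-\gamma_a)^+\zeta_a$. Hence
$$\sum_{e\in a}y_eZ_e(1+X_e)=1+(1-\gamma_a)^+\zeta_a+Q_a.$$
Also, by Lemma 3,
$$\sum_ar_ay_{au}(1+X_{au})=1-\eta_u+\eta_u-\beta_u=1-\beta_u.$$
We have $|\bar X_e-X_e|\le X_e^4$ and $Z_e\le1/\tau$. So after clipping, these two sums are at most $1+R_a$ and $1+B_u$, respectively. Dividing by $1+W_e$ proves the claims. □

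### 3.3 Fluctuations of the Live Set

The live set is a finite Markov jump process with bounded rates on $[0,1-\varepsilon]$. Let $\nu(U)$ be the rate, at the current state and time, at which exactly the set $U$ is removed. Only sets with $|U|\le\Delta$ occur, and Step 4 ensures that
$$\sum_{U\ni u}\nu(U)=Z_u.\tag{2}$$
Between jumps, $\dot Z=Z/\tau$. A jump changes $Z$ by $-\mathbf 1_U/\tau$. By (2), $Z$ is therefore a martingale.

We need estimates on the event that one or two given units are live. For a set $A$ of at most two units, let $\mathbb E_A$ refer to the process in which all jumps with $U\cap A\neq\emptyset$ are suppressed.

**Lemma 5.** *For every nonnegative function $\Phi$ of the state at time $t$, we have $\mathbb E\big[\Phi\prod_{u\in A}Z_u\big]\ge\mathbb E_A[\Phi]$.*

*Proof.* On trajectories along which $A$ stays live, the original law has density $\exp\big(-\int_0^t\sum_{U\cap A\ne\emptyset}\nu(U)\,ds\big)$ with respect to the suppressed law. By (2), the integrand is at most $|A|/(1-s)$. The density is thus at least $\tau^{|A|}$. On these trajectories, $\prod_{u\in A}Z_u=\tau^{-|A|}$. □

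In the suppressed process, $Z$ is a martingale plus the time integral of the drift
$$b=\frac1\tau\sum_{U\cap A\ne\emptyset}\nu(U)\mathbf 1_U,\qquad\text{where}\quad\|b\|_1\le\frac{2\Delta}{\tau^2},\quad\|b\|_2\le\frac{2\sqrt\Delta}{\tau^2}.\tag{3}$$

**Lemma 6.** *Let $p_u$ be fixed vectors in a Euclidean space, with $|p_u|\le\kappa$ and $\sum_u|p_u|\le1$. Let $L=\sum_up_uz_u$, and suppose that $\sigma:=\Delta\kappa/\tau\le1$. Then $|\mathbb E_AL|\le2\sigma$ and $\mathbb E_A|L|^4\le C\sigma^2$.*

*Proof.* View $\sigma$ as a function of time, so that $\dot\sigma=\sigma/\tau$. By (3), the drift of $L$ has norm at most $2\dot\sigma$. Since $L(0)=0$, the first claim follows.

Append one coordinate to form $Y=(L,\sum_u|p_u|z_u)$. Then $\sum_u|p_u|Z_u\le1+|Y|$, and the drift of $Y$ has norm at most $2\sqrt2\,\dot\sigma$. The jump $h_U$ of $Y$ satisfies
$$|h_U|\le\frac{\sqrt2}\tau\sum_{u\in U}|p_u|\le\sqrt2\,\sigma.$$
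Together with (2), this gives $\sum_U\nu(U)|h_U|^2\le2\dot\sigma(1+|Y|)$.

Now use the inequality $|Y+h|^4\le|Y|^4+4|Y|^2\langle Y,h\rangle+C(|Y|^2+|h|^2)|h|^2$. For $f=\mathbb E_A|Y|^4$, it yields
$$\dot f\le C\dot\sigma\,\mathbb E_A\big[|Y|^3+(|Y|^2+\sigma^2)(1+|Y|)\big]\le C\dot\sigma\big(f+\sqrt f+\sigma^2\big).$$
So $\phi=\sqrt{f+\sigma^2}$ satisfies $\dot\phi\le C\dot\sigma(1+\phi)$, with $\phi(0)=\sigma(0)$. Integrating gives $1+\phi\le(1+\sigma)\mathrm e^{C\sigma}$. As $\sigma\le1$, we conclude that $\phi\le C\sigma$. □

We apply this to short slates. Call a linear form in $z$ a *$\kappa$-average* if its coefficients lie in $[0,\kappa]$ and sum to at most one. This class is closed under nonnegative combinations of total weight at most one. Hence $\xi_a$, $\eta_u$, $\zeta_a$ and $\beta_u$ are all $(1/\lambda)$-averages.

The last two are more evenly spread. The coefficient of $z_v$ in $\zeta_a$ is at most
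$$\sum_ug_{au}\sum_{a'}r_{a'}y_{a'u}y_{a'v}\le\frac1K\sum_{a'}r_{a'}y_{a'v}\sum_uy_{a'u}\le\frac1K.$$
So $\zeta_a$, and with it $\beta_u$, is a $(1/K)$-average.

Put $\Gamma=3/\mu$ and $\delta=\Delta/(\lambda\tau)$. For short slates and $\tau\ge\varepsilon$, we have $\delta\le(\ln\lambda)/\sqrt\lambda\le1/2$. By Lemma 3, the coefficients of $X_e$ have absolute values at most $\Gamma/\lambda$, and these absolute values sum to at most $\Gamma$. Lemma 6 now gives
$$\mathbb E_A|\zeta_a|+\mathbb E_A|\beta_u|\le C\sqrt{\frac\Delta{K\tau}}\le\frac{C\varepsilon}{\sqrt\tau},\tag{4}$$
$$|\mathbb E_AX_e|\le2\Gamma\delta,\qquad\mathbb E_AX_e^2\le C\Gamma^2\delta,\qquad\mathbb E_AX_e^4\le C\Gamma^4\delta^2.\tag{5}$$

It remains to control $Q_a$. The individual $z_u$ are not small, so this requires cancellation within the sum.

**Lemma 7.** *For short slates and $\tau\ge\varepsilon$, we have $\mathbb E_A|Q_a|\le C\Gamma\delta/\sqrt\tau$.*

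*Proof.* Write $X_{au}=\langle x_u,z\rangle$, so that $\|x_u\|_\infty\le\Gamma/\lambda$ and $\|x_u\|_2\le\Gamma/\sqrt\lambda$. Then $Q_a=z^\top Mz$, where row $u$ of the matrix $M$ is $y_{au}x_u$. Its gradient is $\nabla=Mz+M^\top z$.

We have $|Mz|^2\le\lambda^{-1}\sum_uy_{au}X_{au}^2$, which is controlled by (5). For $M^\top z=\sum_uy_{au}x_uz_u$, apply Lemma 6 to the vectors $(\sqrt\lambda/\Gamma)y_{au}x_u$, whose norms are at most $y_{au}$. At every time up to $1-\varepsilon$, we obtain
$$\mathbb E_A|\nabla|^2\le\frac{C\Gamma^2\Delta}{\lambda^2\tau}.\tag{6}$$

Let $\mathcal N$ be the martingale part of $Z$, and write $\tau_s=1-s$. The chain rule gives
$$Q_a(t)=\int_0^t\langle\nabla(s-),d\mathcal N_s\rangle+\int_0^t\langle\nabla,b\rangle\,ds+\sum_{\text{jumps }(s,U)}\frac{\mathbf 1_U^\top M\mathbf 1_U}{\tau_s^2}.$$
We bound the three terms in turn.

*The martingale term.* By Cauchy–Schwarz and (2), $\sum_U\nu(U)\langle\nabla,\mathbf 1_U\rangle^2\le\Delta|\nabla|^2/\tau_s$. By (6), the second moment of this term is at most
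$$\int_0^t\frac{\Delta\,\mathbb E_A|\nabla|^2}{\tau_s^3}\,ds\le\frac{C\Gamma^2\Delta^2}{\lambda^2\tau^3}=\frac{C\Gamma^2\delta^2}\tau.$$

*The drift term.* By (3) and (6), its expected absolute value is at most
$$\int_0^t\frac{C\Gamma\Delta}{\lambda\tau_s^{5/2}}\,ds\le\frac{C\Gamma\delta}{\sqrt\tau}.$$

*The jump term.* We have $|\mathbf 1_U^\top M\mathbf 1_U|\le(\Gamma\Delta/\lambda)\sum_{u\in U}y_{au}$. By (2) and Lemma 6, its expected absolute value is at most
$$\frac{\Gamma\Delta}\lambda\int_0^t\frac{1+\mathbb E_A|\xi_a|}{\tau_s^2}\,ds\le C\Gamma\delta.\qquad□$$

**Lemma 8.** *Let $\tau\ge\varepsilon$. Let $E$ consist of one entry, or of two entries from different rows of one request. If the request arrives at time $t$, then all entries of $E$ are picked with probability at least*
$$\big(1-C\varepsilon\tau^{-3/4}\big)\prod_{e\in E}y_e.$$

*Proof.* Let $A$ be the set of units in $E$. Given the state, the rows pick independently. By (1) and Lemma 5, the probability divided by $\prod_ey_e$ is at least
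$$\mathbb E_A\prod_{e\in E}\frac{1+\bar X_e}{1+W_e}\ge1+\sum_{e\in E}\mathbb E_A\big[X_e-X_e^2-X_e^4-4W_e\big].\tag{7}$$
Here we used $\prod_e(1+W_e)^{-1}\ge1-\sum_eW_e$, $\ 0\le\prod_e(1+\bar X_e)\le4$, and $|\bar X_e-X_e|\le X_e^4$.

*Short slates.* Let $\omega=\Gamma^2\delta/\sqrt\tau$. By (4), (5) and Lemma 7, the right side of (7) is at least $1-C(\varepsilon/\sqrt\tau+\omega+\omega^2)$. Since $\Delta/\lambda=\varepsilon^2\ln\lambda$, $\tau\ge\varepsilon$ and $\varepsilon^{1/4}\le\lambda^{-1/8}$,
$$\omega=9\lambda^{1/10}(\ln\lambda)\,\varepsilon^2\tau^{-3/2}\le9\lambda^{1/10}(\ln\lambda)\,\varepsilon^{1/4}\cdot\varepsilon\tau^{-3/4}\le C\varepsilon\tau^{-3/4}.\tag{8}$$
The claim follows because $\varepsilon\tau^{-3/4}\le1$.

*Long slates.* Here $\varepsilon=\lambda^{-1/2}$, so it suffices to prove $\mathbb E_A\xi_a^2\le C/(\lambda\tau)$. A unit lies in at most one row of a request, and $q_{av}\le Z_v/\lambda$. For $u\ne v$, this gives
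$$\sum_{U\ni u,v}\nu(U)\le Z_uZ_v/\lambda.$$
Let $P=\sum_uy_{au}Z_u\le1+|\xi_a|$. The drift of $\xi_a$ then lies between $0$ and $2(1+P)/(\lambda\tau^2)$. Its squared jumps accrue at rate at most $(P+P^2)/(\lambda\tau^2)$.

Hence $f=\mathbb E_A\xi_a^2$ satisfies $\dot f\le C(1+f)/(\lambda\tau^2)$, with $f(0)=0$. Therefore $f\le\mathrm e^{C/(\lambda\tau)}-1$, which is at most $C/(\lambda\tau)$ because $\lambda\tau\ge1$. □

### 3.4 From Picking Probabilities to Utilities

Fix a request of type $j$ and an objective $\ell$. Write $k=\Delta_j$, $S=S_\ell$ and $\alpha=(1-1/\lambda)\alpha_\ell$, and drop the subscripts from $\mathbf w$, $\mathbf d$ and $\mathrm{dist}$. The *ideal slate* $O=(O_1,\dots,O_k)$ picks one entry from each row independently, with probabilities $y$.

Diversity is a sum over pairs, so keeping an $\alpha$ fraction of $S$ might seem to keep only an $\alpha^2$ fraction of its value. The triangle inequality recovers the missing factor, as it does in offline dispersion problems [5, 16].

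**Lemma 9.** $\mathbb E\,\mathbf d(O)\ge\alpha(1-3\alpha)\,\mathbb E\,\mathbf d(S)$.

*Proof.* We may assume $k\ge2$. Each agent $i$ has total weight at least $\alpha\Pr[i\in S]$. The total weight on $\bot$ is at least $\sum_{\ell'}\alpha_{\ell'}\mathbb E[k-|S_{\ell'}|]\ge\alpha\,\mathbb E[k-|S|]$. So there are weights $0\le y'_e\le y_e$, of total $\alpha k$, such that an entry $s$ drawn from $y'/(\alpha k)$ is distributed in $N_j\cup\{\bot\}$ like a uniform slot of the padded slate $S$.

Let $x$ be a uniform slot of $O$, where $O$ is independent of $s$ and $S$. Put $V=k(k-1)\,\mathbb E\,\mathrm{dist}(s,x)$. Routing every pair of slots of $S$ through $x$ gives $\mathbb E\,\mathbf d(S)\le V$.

If $s$ lies in row $a$, then
$$(k-1)\,\mathrm{dist}(s,O_a)\le\sum_{a'\ne a}\mathrm{dist}(s,O_{a'})+\mathbf d(O).$$
Consequently,
$$\alpha V\le\alpha k\,\mathbb E\sum_{a'\ne a}\mathrm{dist}(s,O_{a'})+\alpha\,\mathbb E\,\mathbf d(O)=\sum_{\{e,e'\}}(y'_ey_{e'}+y_ey'_{e'})\,\mathrm{dist}(e,e')+\alpha\,\mathbb E\,\mathbf d(O),$$
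where the last sum is over unordered pairs of entries from different rows.

Since $(y_e-y'_e)(y_{e'}-y'_{e'})\ge0$, each coefficient is at most $y_ey_{e'}+y'_ey'_{e'}$. The terms $y_ey_{e'}$ contribute exactly $\mathbb E\,\mathbf d(O)$. By the triangle inequality through $x$, the terms $y'_ey'_{e'}$ contribute at most $(\alpha k)^2\,\mathbb E\,\mathrm{dist}(s,x)\le2\alpha^2V$. Thus $\alpha(1-2\alpha)V\le(1+\alpha)\,\mathbb E\,\mathbf d(O)$, which proves the lemma. □

*Proof of Theorem 1.* Suppose the request arrives when $\tau\ge\varepsilon$, and let $\hat S$ be the slate it receives. Write $\psi=\varepsilon\tau^{-3/4}$, and note that $\alpha_\ell\le1/\lambda\le\psi$.

*Diversity.* Distances are nonnegative, so Lemma 8 gives $\mathbb E\,\mathbf d(\hat S)\ge(1-C\psi)\,\mathbb E\,\mathbf d(O)$. With Lemma 9, we get $\mathbb E\,\mathbf d(\hat S)\ge\alpha_\ell(1-C\psi)\,\mathbb E\,\mathbf d(S)$.

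*Relevance, long slates.* Here $S$ is deterministic. Take a nonnegative additive function that is at most $\mathbf w$ everywhere and equals $\mathbf w$ at $S$. By Lemma 8, each $i\in S$ is picked with probability at least $\alpha(1-C\psi)$. So $\mathbb E\,\mathbf w(\hat S)\ge\alpha_\ell(1-C\psi)\,\mathbf w(S)$.

*Relevance, short slates.* Let $y_i$ be the total weight of agent $i$. Mark each picked agent $i$ independently with probability $\alpha\Pr[i\in S]/y_i$. By Lemma 8, agent $i$ is marked with probability at least $\alpha(1-C\psi)\Pr[i\in S]$.

Given the state, Lemma 4 bounds the expected number of marked agents by $2\alpha\Delta/\tau\le2\delta$. The rows are independent, and each picks one entry. So a marked agent is the only marked one with conditional probability at least $1-2\delta$, and $\delta\le C\psi$ by (8). Since $\mathbf w$ is monotone and subadditive,
$$\mathbb E\,\mathbf w(\hat S)\ge\alpha(1-C\psi)^+\sum_i\Pr[i\in S]\,\mathbf w(\{i\})\ge\alpha_\ell(1-C\psi)\,\mathbb E\,\mathbf w(S).$$

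Finally, summing $\mathbb E[\mathbf w(S)+\mathbf d(S)]$ over the requests, weighted by their rates, gives $\mathrm{OPT}_\ell$. Therefore
$$\mathrm{ALG}_\ell\ge\alpha_\ell\,\mathrm{OPT}_\ell\int_\varepsilon^1\big(1-C\varepsilon\tau^{-3/4}\big)\,d\tau\ge\alpha_\ell\big(1-(1+4C)\varepsilon\big)\mathrm{OPT}_\ell.\qquad□$$

## 4 Proof of Theorem 2

We construct a market in which each clairvoyant can allocate as if all items were interchangeable. The online algorithm must decide on low-value arrivals before it knows the high-value demand. This source of regret is familiar from the multi-secretary problem [2].

**Example 2.** Let $m$ be large, and set
$$k=\min\{\Delta,\lfloor\ln m\rfloor\},\qquad h=\left\lceil\frac{25m\ln m}k\right\rceil,\qquad n=4kh,\qquad\sigma=k\sqrt h.$$
There are $n$ offline agents of capacity one. The following three classes of arrivals are adjacent to all of them.

| Class | Slate size | Value per item | Total rate |
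|---|---|---|---|
| Large, high | $k$ | 2 | $h$ |
| Small, high | 1 | 2 | $3kh$ |
| Small, low | 1 | 1 | $\sigma$ |

The remaining rate goes to a type with no neighbors. As part of its type, each arrival carries an independent uniform coloring $\chi:I\to[m]$. An item $i$ assigned to it contributes its value to objective $\chi(i)$ only. ■

Let $H$ be the total slate size of the high arrivals, so that $\mathbb EH=n$. Let $L$ be the number of low arrivals. The best total value when colors are ignored is
$$V^*=\min\{H,n\}+\min\{H+L,n\}.$$

**Lemma 10.** *In Example 2, $\mathrm{OPT}_\ell\ge\mathbb EV^*-O(1)$ for every $\ell$.*

*Proof.* For large $m$, we have $n/m\ge50\ln n$ and $n/m\ge4k$. With probability at least $1-\mathrm e^{-h/3}=1-O(n^{-2})$, there are at most $2h$ large arrivals. Condition on any such sequence of classes.

Serve the large arrivals one at a time, using items that they color $\ell$. At least $n/2$ items are always free. By a Chernoff bound, a given large arrival finds fewer than $k$ suitable items with probability at most $\mathrm e^{-n/(16m)}\le n^{-3}$.

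Let $n'\ge n/2$ be the number of items left. Select the $n'$ most valuable small arrivals, adding imaginary ones with fresh colorings if there are too few. The pairs colored $\ell$ form a random $n'\times n'$ bipartite graph with edge probability $1/m$.

If this graph has no perfect matching, then by Hall's theorem some $s\le\lceil n'/2\rceil$ vertices on one side have at most $s-1$ neighbors. This has probability at most
$$2\sum_{s\ge1}\big(n^2\mathrm e^{-n/(4m)}\big)^s=O(n^{-2}).$$
So the clairvoyant earns $V^*$ with probability $1-O(n^{-2})$. The lemma follows because $V^*\le2n$. □

*Proof of Theorem 2.* Fix an online algorithm, and let $V$ be its utility summed over all objectives. Then $V$ equals the number of items given to high arrivals plus the total number of items assigned.

Split $H=H_1+H_2$ and $L=L_1+L_2$ between the first $\lfloor T/2\rfloor$ rounds and the rest. Let $Y$ be the number of low arrivals served in the first part. At most $\min\{H,n-Y\}$ items go to high arrivals. At most $\min\{H+L-(L_1-Y),n\}$ items are assigned in total. Hence
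$$V^*-V\ge Y\cdot\mathbf 1[H\ge n]+(L_1-Y)\cdot\mathbf 1[H+L\le n].\tag{9}$$

The high demand of one round is bounded by $k$ and has variance $(k^2h+3kh)/T-n^2/T^2$. Since $T\ge m^2$, both $H_1$ and $H_2$ have variance $\Theta(\sigma^2)$. As $k/\sigma=h^{-1/2}\to0$, the Berry–Esseen theorem applies to them, uniformly in $\Delta$ and $T$. By Chebyshev's inequality, $L_1,L_2\in[\sigma/4,\sigma]$ with probability $1-o(1)$. So each of the following events has probability at least an absolute constant:
$$\begin{aligned}\mathcal E_0&=\{|H_1-\mathbb EH_1|\le\sigma,\ \ \sigma/4\le L_1\le\sigma\},\\ \mathcal E_+&=\{H_2\ge\mathbb EH_2+\sigma\},\\ \mathcal E_-&=\{H_2\le\mathbb EH_2-3\sigma,\ \ L_2\le\sigma\}.\end{aligned}$$

On $\mathcal E_0\cap\mathcal E_+$ we have $H\ge n$. On $\mathcal E_0\cap\mathcal E_-$ we have $H+L\le n$. The events $\mathcal E_\pm$ are independent of $(H_1,L_1,Y)$. Taking expectations in (9) gives
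$$\mathbb E[V^*-V]\ge c\,\mathbb E[L_1\mathbf 1_{\mathcal E_0}]\ge c'\sigma$$
for an absolute constant $c'>0$.

By symmetry, all the $\mathrm{OPT}_\ell$ are equal, and they are at most $2n$. Lemma 10 now gives
$$\sum_\ell\frac{\mathrm{ALG}_\ell}{\mathrm{OPT}_\ell}\le1-\frac{c'\sigma-O(1)}{2n}=1-\Omega(h^{-1/2})=1-\Omega\big(\varepsilon(m,\Delta)\big).\qquad□$$

## 5 Proof of Theorem 3

The upper bound is Example 1 with $m=2$. The constant $1-2/\mathrm e^2$ also arises for a single unweighted objective [3, 12]. Here we need it edge by edge, and we obtain it by time-adaptive attenuation in the sense of [17].

*Proof of Theorem 3.* By Lemma 1, we may work in the Poisson model. Split the offline agents into units. Spread each of the two optimal LP solutions evenly over the units of each agent, so that every unit has load at most one in each solution.

At the start, choose one objective uniformly at random to be *primary*. Each arrival of type $j$ samples a first choice $u$ from the primary solution and a second choice $v$ from the other one, using the LP values divided by $r_j$. Either choice may be absent. Add simulated arrivals that have only a first choice, so that every unit is a first choice at total rate exactly one.

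At time $t$, assign $u$ whenever it is free. If $v\ne u$, let $\mathcal G_{uv}$ be the event that $v$ is free while $u$ is taken or absent. On this event, assign $v$ with probability
$$\min\{1,\ t\mathrm e^{-2t}/\Pr[\mathcal G_{uv}]\}.$$
This rule is well defined, because the law of the free set solves a finite system of differential equations with a Lipschitz right side.

Let $p_v(t)$ be the probability that $v$ is free. Then $\dot p_v\ge-p_v-t\mathrm e^{-2t}$ and $p_v(0)=1$, so
$$p_v(t)\ge(1+t)\mathrm e^{-2t}.$$
Two distinct units are both free only if neither has been a first choice, which has probability $\mathrm e^{-2t}$. Thus $\Pr[\mathcal G_{uv}]\ge t\mathrm e^{-2t}$.

It follows that a first choice is assigned with probability at least $(1+t)\mathrm e^{-2t}$. A second choice is assigned with probability at least $t\mathrm e^{-2t}$, and this also holds when $v=u$. Averaging over the choice of the primary objective,
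$$\mathrm{ALG}_\ell\ge\frac{\mathrm{LP}_\ell}2\int_0^1(1+2t)\mathrm e^{-2t}\,dt=\frac{1-2\mathrm e^{-2}}2\,\mathrm{LP}_\ell.\qquad□$$

## 6 Conclusion and Future Directions

In slate markets with many objectives and long horizons, the best simultaneous online guarantee approaches the offline one. The relative gap is $\Theta(\varepsilon(m,\Delta))$. For $\Delta=o(\log m)$, this rate can only be seen by comparing with the clairvoyant rather than with the standard LP.

Several questions remain open. We have not determined the leading constant, or the exact two-objective frontier against the clairvoyant. We also do not know whether Example 1 is the exact worst case relative to the LP for $\Delta=1$ and every $m$; Theorem 3 shows that it is for $m=2$. Finally, it would be interesting to replace the cardinality constraint on slates by a general matroid.

## References

[1] G. Aggarwal, Y. Cai, A. Mehta, and G. Pierrakos. 2014. Biobjective online bipartite matching. In *WINE*.

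[2] A. Arlotto and I. Gurvich. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9, 3.

[3] B. Bahmani and M. Kapralov. 2010. Improved bounds for online stochastic matching. In *ESA*.

[4] J. Blikstad, O. Svensson, R. Vintan, and D. Wajc. 2024. Online edge coloring is (nearly) as easy as offline. In *STOC*. arXiv:2402.18339.

[5] A. Borodin, H. C. Lee, and Y. Ye. 2012. Max-sum diversification, monotone submodular functions and dynamic updates. In *PODS*.

[6] I. R. Cohen and D. Wajc. 2018. Randomized online matching in regular graphs. In *SODA*.

[7] P. Dütting, M. Feldman, and M. Molina. 2026. Optimal online stochastic matching. arXiv:2610.19866.

[8] H. Esfandiari, N. Korula, and V. Mirrokni. 2016. Bi-objective online matching and submodular allocations. In *NeurIPS*.

[9] M. Feldman and M. Molina. 2026. Online weighted stochastic matching: nearly tight bounds and separations. arXiv:2612.37654.

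[10] Z. Huang and X. Shu. 2021. Online stochastic matching, Poisson arrivals, and the natural linear program. In *STOC*.

[11] Z. Huang, X. Shu, and S. Yan. 2022. The power of multiple choices in online stochastic matching. In *STOC*. arXiv:2203.02883.

[12] P. Jaillet and X. Lu. 2014. Online stochastic matching: new algorithms with better bounds. *Mathematics of Operations Research* 39, 3, 624–646.

[13] W. Ma, C. MacRury, and J. Zhang. 2024. Online contention resolution schemes for network revenue management and combinatorial auctions. arXiv:2403.05378.

[14] V. H. Manshadi, S. Oveis Gharan, and A. Saberi. 2012. Online stochastic matching: online actions based on offline statistics. *Mathematics of Operations Research* 37, 4, 559–573.

[15] J. Marinkovic, J. A. Soto, and V. Verdugo. 2023. Online combinatorial assignment in independence systems. arXiv:2311.00890.

[16] S. S. Ravi, D. J. Rosenkrantz, and G. K. Tayi. 1994. Heuristic and special case algorithms for dispersion problems. *Operations Research* 42, 2, 299–310.

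[17] E. Y. Xu and P. Xu. 2025. Optimizing relevance and diversity in online matching markets: a time-adaptive attenuation approach. *Journal of Artificial Intelligence Research* 83, Article 37.
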